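# Approaching the Clairvoyant Optimum in Online Matching Markets with Extra I.I.D. Arrivals: A Blur-and-Resample Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online matching markets often assign each arriving agent a set of up to $\Delta$ offline agents. In such markets, no online policy can guarantee more than an $O(\log\Delta/\Delta)$ fraction of the clairvoyant optimum, even under known i.i.d. arrivals. In this paper, we show that almost all of this loss is recovered by multiplying the number of arrivals by a constant, with capacities unchanged. For known i.i.d. arrivals and $\epsilon\le 1/4$, an online policy with $KT$ arrivals obtains a $1-\epsilon$ fraction of what any given clairvoyant policy obtains from $T$ arrivals, simultaneously on all nonnegative linear objectives. Here $K=(2\Delta\ln(1/\epsilon))^{O(\Delta)}\epsilon^{-2\Delta}$ is independent of the market size, the horizon, the capacities and the utilities. For the single objective of maximizing the number of assignments, $K=O((8/\epsilon)^{\Delta}\ln^2(1/\epsilon))$ suffices. For $\Delta\ge2$, even that objective requires $K=\Omega((9\epsilon)^{-(\Delta-1)}/\ln^2(1/\epsilon))$. Our proofs hide a clairvoyant solution in random noise and bound how much the result reveals about the arrivals. The guarantees are information-theoretic: we do not claim polynomial running time.

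## 1 Introduction

In an online matching market, a platform allocates a limited supply of offline agents, such as advertisements or tasks, to online agents who arrive one at a time. An online agent often receives a set of offline agents, and the value of the set may depend on its members jointly. The diversity of a recommendation list and the competence of a team are two examples.

Xu and Xu [15] modeled such markets with two arbitrary metrics on sets of size at most $\Delta$. Their policy attains competitive ratios $\frac{1-\mathrm e^{-\Delta}}{\Delta}\cdot(\alpha,\beta)$ whenever $\alpha+\beta\le1$, which is nearly tight against a linear program (LP). Changing the benchmark helps little, since no policy beats $O(\log\Delta/\Delta)$ against the clairvoyant optimum itself [12].

A platform, however, can also attract more users or keep its inventory on offer for longer. In the spirit of Bulow and Klemperer [5], we ask: *how many more arrivals does an online policy need to make up for not knowing the future?*

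Bounds are known for a single item and for fractionally subadditive (XOS) valuations, which have no complementarities [3, 4]. With complementarities, it is unclear whether any factor independent of the market size suffices. The clairvoyant fits together many sets, each requested by a type that may never appear again. An online policy must commit to the first sets before it knows which others will be requested. We prove that a factor depending only on $\Delta$ and the desired accuracy is always enough.

### 1.1 Main Model

We use the model of [15]. There are finite sets $I$ of offline agents and $J$ of online agent types. Each $i\in I$ has a capacity $c_i\in\mathbb Z^+$. Each type $j$ has a collection $\mathcal S_j$ of feasible assignments, and $\mathcal S$ is the disjoint union of these collections. An assignment $S$ has a type $j(S)$ and consumes one unit of each agent in a set $I(S)\subseteq I$, where $1\le|I(S)|\le\Delta$. The collections need not be closed under taking subsets. We write $[n]=\{1,\dots,n\}$.

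**Arrivals of Online Agents.** In each round, one type is drawn independently from a known distribution $(p_j)$ with all $p_j>0$. This is the known i.i.d. (KIID) setting. When $j$ arrives, an online policy must irrevocably reject it or select one $S\in\mathcal S_j$ that respects the remaining capacities. A *clairvoyant* policy sees its whole arrival sequence first. We give the clairvoyant $T$ rounds and set $r_j=Tp_j$. The online policy gets $KT$ rounds for a positive integer $K$, with the same distribution and the *same capacities*.

**Multi-Objective Maximization.** A metric is any function $\mathbf w:\mathcal S\to\mathbb R_{\ge0}$, such as relevance or diversity. Its objective is the expected total utility of the selected assignments. Let $\mathrm{ON}_{\mathbf w}(T)$ and $\mathrm{OPT}_{\mathbf w}(T)$ be the best online and clairvoyant values with $T$ rounds. The model includes combinatorial auctions with i.i.d. buyers who have arbitrary values for bundles of at most $\Delta$ items. For $\Delta=2$, it includes i.i.d. edge arrivals in general graphs.

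### 1.2 Main Contributions

Throughout, $0<\epsilon\le1/4$, and $C,c>0$ denote absolute constants.

**Theorem 1.** *[Section 4] For every $\Delta\ge1$ and $\epsilon$, there is an integer*
$$K\le\big(2\Delta\ln(1/\epsilon)\big)^{C\Delta}\,\epsilon^{-2\Delta}$$
*such that every KIID market with assignments of size at most $\Delta$ satisfies*
$$\mathrm{ON}_{\mathbf w}(KT)\ge(1-\epsilon)\,\mathrm{OPT}_{\mathbf w}(T)\quad\text{for all } T\ge1 \text{ and all metrics }\mathbf w.\tag{1}$$
*Moreover, suppose a clairvoyant policy with $T$ rounds selects each $S$ an expected $y_S$ times. Then some online policy with $KT$ rounds selects each $S$ at least $(1-\epsilon)y_S$ times in expectation.*

Thus every point on the clairvoyant's Pareto frontier of expected utilities is attained up to a factor $1-\epsilon$, for any number of objectives. The bound improves for the metric $\mathbf 1$, which counts assignments.

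**Theorem 2.** *[Section 3.1] For some $K\le C(8/\epsilon)^{\Delta}\ln^2(1/\epsilon)$, in every such market and for every $T$, Algorithm 1 makes at least $(1-\epsilon)\mathrm{OPT}_{\mathbf 1}(T)$ assignments in expectation in $KT$ rounds.*

**Theorem 3.** *[Section 5] For every $\Delta\ge2$ and $\epsilon$, there are a horizon $T$ and a market with unit capacities and one assignment of size $\Delta$ per type, in which $\mathrm{ON}_{\mathbf 1}(KT)\ge(1-\epsilon)\mathrm{OPT}_{\mathbf 1}(T)$ requires*
$$K\ge c\,(9\epsilon)^{-(\Delta-1)}/\ln^2(1/\epsilon).$$

**Asymptotic Tightness.** Let $\Delta\ge2$, and let $\epsilon$ be below a suitable absolute constant. The optimal factor is then $(1/\epsilon)^{\Theta(\Delta)}$ for the metric $\mathbf 1$. The same holds for general metrics if also $\epsilon\le1/\Delta$. We do not determine the exact exponent of $1/\epsilon$. For fixed $\Delta$, it lies in $[\Delta-1,\Delta]$ for the metric $\mathbf 1$ and in $[\Delta-1,2\Delta]$ in general.

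**Equal Numbers of Arrivals.** Theorem 1 also limits the value of foresight when both policies have the same horizon. Let $\mathrm{OPT}_{\mathbf w}(\infty)=\sup_T\mathrm{OPT}_{\mathbf w}(T)$.

**Corollary 1.** *[Section 4.3] For every market and metric as in Theorem 1, the inequality*
$$\mathrm{ON}_{\mathbf w}(T)\ge\mathrm{OPT}_{\mathbf w}(T)-2\epsilon\,\mathrm{OPT}_{\mathbf w}(\infty)$$
*holds for all but $O(\frac\Delta\epsilon\ln\frac\Delta\epsilon)$ of the horizons $T=1,2,4,8,\dots$*

**Scope of the Guarantees.** The clairvoyant in Theorem 1 cannot be replaced by the LP. In the projective-plane example of [15], the LP value is at least $\Delta-1+1/\Delta$, while no number of arrivals yields utility above one. Polynomial running time is also too much to expect for $\Delta\ge3$. If types are uniform and $T$ is a large polynomial, the clairvoyant sees every type with high probability. An efficient policy for every fixed $\epsilon$ would then give a randomized approximation scheme for three-dimensional matching, which is APX-hard [9].

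### 1.3 Related Work

The smallest valid $K$ is called the *competition complexity*. Brustle, Correa, Dütting and Verdugo [4] proved that it is $\Theta(\log\log(1/\epsilon))$ for one item and i.i.d. values, and unbounded for $\epsilon=0$. The closest work is that of Brustle et al. [3]. They extended the single-item result to non-identical distributions and proved an $O(\log(1/\epsilon))$ bound for XOS auctions. They also proposed studying other combinatorial settings, including matching constraints. Our results need identical distributions but allow arbitrary complementarities within a bundle. We know of no earlier bound for this setting that is independent of the market size.

Without extra arrivals, the ratio $(1-\mathrm e^{-\Delta})/\Delta$ appears in [12, 15]. Ma, MacRury and Zhang [11] improved on it in several settings using contention resolution. The hardness argument of Marinkovic, Soto and Verdugo [12] already implies that $K$ must be exponential in $\Delta$, and Theorem 3 adds the dependence on $\epsilon$. Ratios close to one are known when all capacities are large [10], which we do not assume.

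Our proofs draw on several ideas from elsewhere. Hiding a small set in a random superset is used by Håstad and Wigderson [8]. Planting a solution in a random set and resampling it underlies the proof by Mossel et al. [13] of the spread lemma [1, 6]. The link between mutual information and rejection sampling is developed in [7]. Evaluating an online value function along a clairvoyant trajectory is familiar from information relaxations [2]. Corollary 1 follows a standard use of resource augmentation [14].

**Table 1. Glossary of Notation**

| Symbol | Meaning |
|---|---|
| $I$, $J$ | Offline agents and online types |
| $I(S)$, $j(S)$ | Offline agents and type of assignment $S$ |
| $\Delta$ | Upper bound on the size of an assignment |
| $T$, $KT$ | Rounds of the clairvoyant and of the online policy |
| $p_j$, $r_j$ | Arrival probability of $j$, and $Tp_j$ |
| $\Phi_h(Y)$ | Best online value with $h$ rounds and offline agents $Y$ |

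## 2 Preliminaries and Main Techniques

**Plans.** We may assume unit capacities. To see this, replace each $i$ by $c_i$ copies, and replace each assignment by all its versions obtained by choosing copies. Neither $\mathrm{ON}$ nor $\mathrm{OPT}$ changes.

A *plan* is a set $A$ of assignments with pairwise disjoint sets $I(S)$. Write $I(A)$ for their union and $\mathbf w(A)$ for the total utility. A random plan is *realizable* if it can be coupled with $T$ i.i.d. arrivals so that, for every $j$, $|A\cap\mathcal S_j|$ is at most the number of arrivals of $j$. This property depends only on the law of $A$, passes to random subplans, and implies $|A|\le T$. The clairvoyant's solution is realizable.

A *$q$-random set* contains each element independently with probability $q$.

**Information.** We write $\mathrm{MI}$ for mutual information and $\mathrm{KL}$ for relative entropy, both in nats. Besides the chain rule and data processing, we use two standard inequalities. For finite-valued random variables $V,O$, distributions $\mu,\pi$ and a function $f$,
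$$\mathrm{MI}(V;O)\le\mathbb E\,\mathrm{KL}\big(\mathrm{law}(O\mid V)\,\|\,\pi\big),\tag{2}$$
$$\mathbb E_\mu f\le\mathrm{KL}(\mu\|\pi)+\ln\mathbb E_\pi\mathrm e^{f}.\tag{3}$$

**Example 1** (A Fixed Plan Fails). Let $I$ consist of two groups of $h$ agents. Each arrival requests a uniformly random pair with one agent from each group, and $T=h$. An arrival is disjoint from all others with probability at least $\mathrm e^{-2}$, so $\mathrm{OPT}_{\mathbf 1}(T)\ge h/\mathrm e^2$. Suppose a policy simulates the clairvoyant once and then waits for the pairs in that plan. In $KT$ rounds it makes at most $KT\cdot h/h^2=K$ assignments in expectation. It therefore needs $K=\Omega(h)$. ∎

**Blur and Resample.** The plan in Example 1 specifies its types too precisely. We therefore *blur* a plan: we keep only a random set that contains the offline agents it needs and excludes those already consumed. Every plan that could have produced this set is still feasible.

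The blurred set carries only $O(\Delta\ln(1/\epsilon))$ nats per remaining assignment, whatever the market size. It follows that a positive fraction of the assignments have types that arrive often enough. We serve those types and *resample* the rest of the plan to fit the assignment just made. As in [15], arrivals are accepted with a time-dependent probability computed from the policy's own distribution. Here that probability is chosen to preserve the law of an entire plan.

For general metrics, counting assignments is not enough, because the few that cannot be served may carry all the utility. Section 4 proves a separate information bound for each scale of utility and serves unboundedly many scales in parallel.

## 3 Main Algorithm

Let $A$ be a realizable plan, $O$ a finite-valued random variable, and $L>\mathrm e$. Put
$$\nu_j(O)=\mathbb E\big[\,|A\cap\mathcal S_j|\ \big|\ O\,\big].$$
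We call $j$ *scarce at $O$* if $\nu_j(O)>Lr_j$.

**Lemma 1.** *The expected number of $S\in A$ whose type is scarce at $O$ is at most $\mathrm{MI}(A;O)/(\ln L-1)$.*

*Proof.* Couple $A$ with an arrival sequence $\mathcal A$ that witnesses realizability and is conditionally independent of $O$ given $A$. Then $\mathrm{MI}(\mathcal A;O)\le\mathrm{MI}(A;O)$.

Fix a value $o$. Let $F$ be the set of types scarce at $o$, and let $b(o)=\sum_{j\in F}\nu_j(o)$. Let $f$ be $\ln L$ times the number of arrivals with type in $F$. Realizability gives $\mathbb E[f\mid O=o]\ge b(o)\ln L$. Under the unconditional law of $\mathcal A$,
$$\ln\mathbb E\,\mathrm e^f=T\ln\Big(1+(L-1)\sum_{j\in F}p_j\Big)\le L\sum_{j\in F}r_j\le b(o).$$
By (3), $b(o)(\ln L-1)\le\mathrm{KL}(\mathrm{law}(\mathcal A\mid o)\,\|\,\mathrm{law}(\mathcal A))$. Averaging over $o$ proves the lemma. □

### 3.1 An Algorithm for Unit Utilities

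In this subsection, set
$$\ell=\Delta\big(\ln(1/\epsilon)+2\big),\qquad L=\mathrm e^{\ell+2},\qquad K=\lceil(\ell+1)L\ln(1/\epsilon)\rceil.$$

---

**Algorithm 1: Blur and Resample**

**Offline Phase:**

1. For $t=1,\dots,KT$ in turn, compute the joint law of $(B,X)$ just after Step 3 of round $t$, over all arrivals and random choices up to that point. Let $\mu_t(\cdot\mid X)$ be the conditional law of $B$ given $X$ alone.
2. Simulate $T$ arrivals, let $B$ be an optimal plan for them, and set $U=\emptyset$.

**Online Phase:** for $t=1,\dots,KT$:

3. Let $X$ be the union of $I(B)$ and a fresh $\epsilon$-random subset of $I\setminus U$.
4. Put $\mu=\mu_t(\cdot\mid X)$ and $\nu_j=\sum_{B'}\mu(B')|B'\cap\mathcal S_j|$. Type $j$ is scarce if $\nu_j>Lr_j$. Let $m(B')$ count the assignments in $B'$ whose types are not scarce.
5. Let type $j$ arrive. If it is scarce, reject it. Otherwise, accept it with probability $\nu_j/(Lr_j)$.
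6. Upon acceptance, draw a pair $(B',S)$ with $S\in B'\cap\mathcal S_j$, each with probability $\mu(B')/\nu_j$. Select $S$, add $I(S)$ to $U$, and set $B=B'\setminus\{S\}$.
7. Upon rejection, draw $B'$ with probability proportional to $\mu(B')\big(1-m(B')/(LT)\big)$, and set $B=B'$.

---

*Proof of Theorem 2.* We first show by induction that $B$ is realizable and $I(B)\cap U=\emptyset$. If this holds at the start of a round, then $X\cap U=\emptyset$. Every plan $B'$ in the support of $\mu$ has $I(B')\subseteq X$ and $m(B')\le T$. Hence Steps 6 and 7 are well defined, the selection is feasible, and disjointness is preserved.

Condition on the history through Step 3. A pair $(B',S)$ with $S\in B'$ and non-scarce type $j=j(S)$ is drawn with probability
$$p_j\cdot\frac{\nu_j}{Lr_j}\cdot\frac{\mu(B')}{\nu_j}=\frac{\mu(B')}{LT}.$$
It follows that rejection followed by drawing $B'$ has probability $\mu(B')(1-m(B')/(LT))$. The round is therefore equivalent to drawing $B'\sim\mu$ and then selecting at most one of its assignments, each non-scarce one with probability $1/(LT)$.

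In particular, $(B',X)$ has the same law as $(B,X)$. The new plan is a subplan of $B'$, so it is realizable. This completes the induction.

Let $n_t=\mathbb E|B|$ at the start of round $t$, so that $n_1=\mathrm{OPT}_{\mathbf 1}(T)$. The expected number of selections before round $t$ is $n_1-n_t$, and hence $\mathbb E|U|\le\Delta n_1$. Suppose $n_t\ge\epsilon n_1$. Apply (2) with $V=(B,U)$ and with $\pi$ the law of an $\epsilon$-random subset of $I$:
$$\mathrm{MI}(B;X)\le\mathbb E|I(B)|\ln\frac1\epsilon+\mathbb E|U|\ln\frac1{1-\epsilon}\le\Delta n_t\ln\frac1\epsilon+2\epsilon\Delta n_1\le\ell n_t.$$
Lemma 1 gives $\mathbb E\,m(B')\ge n_t/(\ell+1)$. Thus
$$n_{t+1}\le n_t\Big(1-\frac1{(\ell+1)LT}\Big).$$
Since $n_t$ is nonincreasing, the choice of $K$ yields $n_{KT+1}\le\epsilon n_1$. The algorithm therefore makes at least $(1-\epsilon)n_1$ selections in expectation. Finally, $K=O(\Delta(\mathrm e^2/\epsilon)^\Delta\ln^2(1/\epsilon))$, which gives the stated bound because $\mathrm e^2<8$. □

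## 4 Proof of Theorem 1

Fix a metric $\mathbf w$ and discard all assignments of zero utility. For an integer $D\ge2$ to be chosen later, define new parameters
$$\eta=2^{-D},\qquad\ell=2\Delta\ln\frac2\eta,\qquad L=\mathrm e^{\ell+2},\qquad\gamma=\frac1{\ell+1},$$
$$s=\Big\lceil\frac2\gamma\ln\frac1\eta\Big\rceil,\qquad\theta=1-(1-\eta)^s\le s\eta,\qquad\lambda=\frac1{3sLT},\qquad\tau=\lceil1/\lambda\rceil.$$
The random objects in this section serve only to bound the value of the optimal online policy.

### 4.1 Scheduling a Single Plan

A *schedule* is a chain of plans $B_1\supseteq\dots\supseteq B_{\tau+1}$ in which each difference $\partial B_t=B_t\setminus B_{t+1}$ has at most one element. Its *labeling* $\Lambda_t\in\{+,-,0\}^I$ at round $t$ is $+$ on $I(B_t)$, is $-$ on $I(B_1)\setminus I(B_t)$, and is $0$ elsewhere.

Applying *$q$-noise* to a labeling $\Lambda$ means overwriting a $q$-random set of coordinates with independent uniform signs. We denote the result by $\mathcal N_q(\Lambda)$.

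**Lemma 2.** *Let $A$ be a realizable plan, let $N\subseteq I$ be an independent $\eta$-random set, and let $R=I(A)\cup N$. There is a random schedule, jointly distributed with $R$ and starting at $B_1=A$, with the following properties.*

*(a) $\mathbb E|B_{\tau+1}|\le(1-\gamma/4)\,\mathbb E|A|$.*

*(b) Fix $t\in[\tau]$ and let $Z=\mathcal N_\theta(\Lambda_t)$, where the noise is independent of $R$ and the schedule. Every function $\varphi$ with values in $[0,1]$ satisfies*
$$\mathbb E\sum_{S\in\partial B_t}\varphi(j(S),R,Z)\le\eta\,\mathbb E|\partial B_t|+\frac13\sum_jp_j\,\mathbb E\,\varphi(j,R,Z).$$

Informally, part (b) says that an observer of $(R,Z)$ sees each type scheduled at no more than a third of its arrival rate, apart from an $\eta$ fraction of the removals.

*Proof.* Let $n=\mathbb E|A|$. Suppose $B_1,\dots,B_t$ have been defined, and put $O=(R,\mathcal N_\eta(\Lambda_t))$ with fresh noise.

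Comparing $R$ with an $\eta$-random set in (2) gives $\mathrm{MI}(A;R)\le\Delta n\ln(1/\eta)$. Next, compare $\mathcal N_\eta(\Lambda_t)$ with $\mathcal N_\eta(0)$. For fixed $\Lambda_t$, their laws are product measures that differ only on $I(A)$. Each such coordinate contributes at most $\ln(2/\eta)$ to the relative entropy. By the chain rule and (2) applied conditionally on $R$,
$$\mathrm{MI}(A;O)\le\Delta n\ln(1/\eta)+\Delta n\ln(2/\eta)\le\ell n.$$

Define $\nu_j$ and scarcity for the pair $(A,O)$. By Lemma 1, the expected number of $S\in A$ with non-scarce type is at least $\gamma n$. Call $S\in A$ *ready* if, given $(R,B_1,\dots,B_t)$, its type is non-scarce with probability at least $\gamma/2$ over the noise. Assignments that are not ready contribute at most $\gamma n/2$ to the preceding expectation. Hence at least $\gamma n/2$ assignments are ready in expectation.

To form $B_{t+1}$, use fresh randomness to remove at most one assignment from $B_t$, choosing each ready member of $B_t$ with probability $\lambda$. This is possible because $\lambda T\le1$.

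*Part (a).* Let $u_t=n-\mathbb E|B_t|$. The expected number of ready members of $B_t$ is at least $\gamma n/2-u_t$. Thus $u_{t+1}\ge u_t+\lambda(\gamma n/2-u_t)$, and
$$u_{\tau+1}\ge\frac{\gamma n}2\big(1-(1-\lambda)^\tau\big)\ge\frac{\gamma n}4.$$

*Part (b).* Apply $s$ independent $\eta$-noises to $\Lambda_t$, all independent of $R$ and the schedule. Call the results $Z^1,\dots,Z^s$, and put $O^a=(R,Z^a)$.

We construct $Z$ from these noises. If none of them overwrites coordinate $i$, set $Z(i)=\Lambda_t(i)$. Otherwise, let $Z(i)$ be the product of all signs written at $i$. Then $Z$ has the required conditional law $\mathcal N_\theta(\Lambda_t)$.

Now condition on $R$, the schedule and the $a$-th noise. At each coordinate independently, $Z(i)$ is a uniform sign if some other noise overwrites $i$, and equals $Z^a(i)$ otherwise. So the conditional law of $Z$ depends only on $Z^a$. We may therefore write
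$$\mathbb E[\varphi(j,R,Z)\mid R,\text{schedule},Z^a]=\bar\varphi(j,O^a).$$

Let $\chi_a(j)$ indicate that $j$ is not scarce at $O^a$. Given $(R,B_1,\dots,B_t,Z^a)$, each $S\in A$ is removed in round $t$ with probability at most $\lambda$. Hence
$$\begin{aligned}\mathbb E\sum_{S\in\partial B_t}\chi_a(j(S))\,\varphi(j(S),R,Z)&\le\lambda\,\mathbb E\sum_{S\in A}\chi_a(j(S))\,\bar\varphi(j(S),O^a)\\&=\lambda\,\mathbb E\sum_j\nu_j(O^a)\,\chi_a(j)\,\bar\varphi(j,O^a)\\&\le\lambda LT\sum_jp_j\,\mathbb E\,\varphi(j,R,Z).\end{aligned}$$
Summing over $a\in[s]$ gives the second term in (b), since $s\lambda LT=1/3$.

It remains to count removals whose type is scarce at all of $O^1,\dots,O^s$. A removed assignment is ready, so given $R$ and the schedule this event has probability at most $(1-\gamma/2)^s\le\eta$. This gives the first term. □

### 4.2 Serving Many Utility Scales in Parallel

For $k\in\mathbb Z$, *class $k$* consists of the assignments with $2^{k-1}<\mathbf w(S)\le2^k$. Only finitely many classes are nonempty, and we ignore the others. Let $A^k$ be the part of a plan $A$ in class $k$. A random plan is *classwise realizable* if each $A^k$ is realizable.

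Let $\Phi_h(Y)$ be the optimal online value with $h$ rounds when only the offline agents in $Y$ are available. It is nondecreasing in $Y$. For a random plan $A$, define
$$\Psi(h,q,A)=\mathbb E\,\Phi_h\big(I(A)\cup Q\big),$$
where $Q\subseteq I$ is a $q$-random set independent of $A$. The set $Q$ is a reserve that supplies noise for later phases. The next lemma describes one phase.

**Lemma 3.** *Let $A$ be classwise realizable, let $h\ge0$, and let $0\le q\le1-(s+1)\eta$. Fix a residue modulo $D$, and call the classes with that residue active. There is a classwise realizable plan $A'$ such that:*

*(a) $\mathbb E\,\mathbf w(A')\le\mathbb E\,\mathbf w(A)$, and $\mathbb E|A'^k|\le\mathbb E|A^k|$ for all $k$;*

*(b) $\mathbb E|A'^k|\le(1-\gamma/4)\,\mathbb E|A^k|$ for all active $k$;*

*(c) with $\delta=\Delta\big(q+(s+13)\eta\big)$,*
$$\Psi\big(h+\tau,\,q+(s+1)\eta,\,A\big)\ge\Psi(h,q,A')+(1-\delta)\,\mathbb E\,\mathbf w(A)-\mathbb E\,\mathbf w(A').$$

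*Proof.* Draw an $\eta$-random set $N$, a $q$-random set $Q$, and a $\theta$-noise consisting of a set $H$ and signs on $H$. These three objects are independent of one another and of $A$.

**Step 1: Resampling the active classes.** For active $k$, let $R^k=I(A^k)\cup N$. Lemma 2, applied to $A^k$, specifies a conditional law for a schedule given $R^k$. Given $(A,N)$, draw a schedule $(B^k_t)_t$ from this law, independently for different $k$ and independently of $Q$ and the noise.

Then $R^k$ and this schedule have the joint law in Lemma 2. In particular, $B^k_1$ has the law of $A^k$, and $I(B^k_1)\subseteq R^k$. Let $\Lambda^k_t$ be the labelings of this schedule. The resampled plans of different classes may overlap.

**Step 2: A decreasing sequence of available sets.** In round $t$, give agent $i$ the label $\Lambda^k_t(i)$ for the largest active $k$ with $i\in I(B^k_1)$. Give it label $0$ if there is no such $k$. Then overwrite the labels on $H$ with the noise signs, using the same noise in every round. Let $X_t$ be the set of agents whose final label is $+$.

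Let $A^\circ$ consist of the inactive assignments of $A$ that avoid $N$, and put
$$Y_t=X_t\cup I(A^\circ)\cup Q.$$
Labels change only from $+$ to $-$, so
$$I(A)\cup N\cup H\cup Q\supseteq Y_1\supseteq\dots\supseteq Y_{\tau+1}.\tag{4}$$
Also, $I(A^\circ)$ is disjoint from every $R^k$, and hence from every $I(B^k_1)$.

Call $S\in B^k_1$ *intact* if $I(S)$ avoids $H$ and avoids $I(B^{k'}_1)$ for all active $k'>k$. Let $A'$ consist of $A^\circ$ and the intact members of the plans $B^k_{\tau+1}$. Then $A'$ is a plan, it is independent of $Q$, and
$$Y_{\tau+1}\supseteq I(A')\cup Q.\tag{5}$$
Each $A'^k$ is a subplan of $A^k$ or of $B^k_1$. So $A'$ is classwise realizable and satisfies (a). Lemma 2(a) gives (b).

Call $S\in\partial B^k_t$ *valid* if it is intact, $I(S)$ avoids $Q$, and no larger active class has a removal in round $t$. Each round has at most one valid removal, and a valid removal in round $t$ satisfies $I(S)\subseteq Y_t\setminus Y_{t+1}$. Let $G$ be the total utility of the valid removals.

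The inactive part of $A$ and the plans $B^k_1$ together have expected utility $\mathbb E\,\mathbf w(A)$. An assignment among them is counted in $G$ or in $\mathbf w(A')$ unless one of the following occurs.

- It is inactive and meets $N$. This has probability at most $\Delta\eta$.
- It is active and meets $H\cup Q$. This has probability at most $\Delta(s\eta+q)$.
- It is active and shares an offline agent or a removal round with an assignment of a larger active class.

Consider the last case. One assignment $S\in B^k_1$ affects at most $\Delta+1$ assignments in each smaller active class. Their total utility is at most
$$(\Delta+1)\sum_{a\ge1}2^{k-aD}\le2(\Delta+1)\eta\,2^k\le8\Delta\eta\,\mathbf w(S).$$
Adding the three losses, we obtain
$$\mathbb E\,G+\mathbb E\,\mathbf w(A')\ge\big(1-\Delta(q+(s+9)\eta)\big)\,\mathbb E\,\mathbf w(A).\tag{6}$$

**Step 3: The Bellman equation along the sequence.** Let $h_t=h+\tau-t$, and define the surplus of type $j$ by
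$$g_t(j,Y)=\max\Big(\{0\}\cup\big\{\mathbf w(S)+\Phi_{h_t}(Y\setminus I(S))-\Phi_{h_t}(Y):S\in\mathcal S_j,\ I(S)\subseteq Y\big\}\Big).$$
The Bellman equation states that $\Phi_{h_t+1}(Y)=\Phi_{h_t}(Y)+\sum_jp_jg_t(j,Y)$. Hence
$$\Phi_{h_t+1}(Y_t)-\Phi_{h_t}(Y_{t+1})=\sum_jp_jg_t(j,Y_t)+\big[\Phi_{h_t}(Y_t)-\Phi_{h_t}(Y_{t+1})\big].$$
The bracket is nonnegative. If $S$ is a valid removal in round $t$, then $Y_{t+1}\subseteq Y_t\setminus I(S)$, so the bracket is also at least $\mathbf w(S)-g_t(j(S),Y_t)$. Summing over $t$ gives
$$\Phi_{h+\tau}(Y_1)-\Phi_h(Y_{\tau+1})\ge G+\sum_{t=1}^{\tau}\Big[\sum_jp_jg_t(j,Y_t)-\sum_{k\text{ active}}\ \sum_{S\in\partial B^k_t}\min\{2^k,g_t(j(S),Y_t)\}\Big].\tag{7}$$

**Step 4: Bounding the surplus of scheduled types.** For $x\ge0$, let $\psi_k(x)=\min\{2^k,x\}$ if $x>\eta2^k$, and let $\psi_k(x)=0$ otherwise. At most one active $k$ satisfies $\eta2^k<x\le2^k$, and the powers $2^k<x$ sum to at most $2x$. Therefore
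$$\min\{2^k,x\}\le\psi_k(x)+\eta2^k,\qquad\sum_{k\text{ active}}\psi_k(x)\le3x.\tag{8}$$
We claim that, for each active $k$ and each $t$,
$$\mathbb E\sum_{S\in\partial B^k_t}\psi_k\big(g_t(j(S),Y_t)\big)\le\eta2^k\,\mathbb E|\partial B^k_t|+\frac13\sum_jp_j\,\mathbb E\,\psi_k\big(g_t(j,Y_t)\big).\tag{9}$$

To prove this, we show that $Y_t$ reveals no more about the schedule of class $k$ than the observation in Lemma 2(b). Let $W$ consist of $A$, $N$, $Q$ and the schedules of the other active classes. Let $M$ be the union of $I(B^{k'}_1)$ over active $k'>k$. Both $M$ and $R^k$ are functions of $W$.

Form $Z$ from $\Lambda^k_t$ by applying the noise of Step 2 outside $M$ and a fresh $\theta$-noise inside $M$. Let $W'$ consist of $W$ and the noise of Step 2 inside $M$. We have three facts.

- Given $W'$, the law of the schedule of class $k$ depends only on $R^k$, by Step 1.
- Given $W'$ and that schedule, $Z$ has the law of $\mathcal N_\theta(\Lambda^k_t)$.
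- The set $Y_t$ is a function of $(W',Z)$. Inside $M$, the final labels are determined by $W'$. Outside $M$, the final label is $Z(i)$ if $Z(i)\ne0$, and otherwise is determined by the smaller classes.

By the first two facts, the triple consisting of $R^k$, the schedule and $Z$ has the law in Lemma 2(b). They also show that, given $R^k$, the variable $W'$ is independent of the pair consisting of the schedule and $Z$. By the third fact, the conditional expectation
$$\varphi(j,R^k,Z)=2^{-k}\,\mathbb E\big[\psi_k(g_t(j,Y_t))\mid R^k,Z\big]\in[0,1]$$
is then unchanged if we also condition on the schedule. Lemma 2(b) with this $\varphi$ proves (9).

By (8) and (9), the expectation of the sum over $t$ in (7) is at least
$$-2\eta\sum_{k\text{ active}}2^k\,\mathbb E|B^k_1|\ge-4\eta\,\mathbb E\,\mathbf w(A).$$
The set $N\cup H\cup Q$ is independent of $A$ and is $q'$-random for some $q'\le q+(s+1)\eta$. So (4) gives $\mathbb E\,\Phi_{h+\tau}(Y_1)\le\Psi(h+\tau,q+(s+1)\eta,A)$. Likewise, (5) gives $\mathbb E\,\Phi_h(Y_{\tau+1})\ge\Psi(h,q,A')$. Taking expectations in (7) and using (6) proves (c). □

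### 4.3 Completing the Proof

*Proof of Theorem 1.* Let $P=D\lceil(4/\gamma)\ln(4/\epsilon)\rceil$. We will choose $D$ so that
$$\Delta P^2(s+13)\eta\le\epsilon/2.\tag{10}$$
In particular, $P(s+1)\eta\le1$.

Write $\mathrm{OPT}=\mathrm{OPT}_{\mathbf w}(T)$, and let $A_0$ be the clairvoyant's optimal plan. For $b=1,\dots,P$, apply Lemma 3 to $A_{b-1}$ with residue $b\bmod D$ and
$$h=(P-b)\tau,\qquad q=(P-b)(s+1)\eta.$$
Call the resulting plan $A_b$. In each application, $\delta\le\Delta P(s+13)\eta$ and $\mathbb E\,\mathbf w(A_{b-1})\le\mathrm{OPT}$. The inequalities in Lemma 3(c) telescope, and (10) gives
$$\Phi_{P\tau}(I)\ge\Psi\big(P\tau,P(s+1)\eta,A_0\big)\ge(1-\epsilon/2)\,\mathrm{OPT}-\mathbb E\,\mathbf w(A_P).$$
Every class is active in $P/D$ phases. By Lemma 3(a) and (b),
$$\mathbb E\,\mathbf w(A_P)\le(1-\gamma/4)^{P/D}\sum_k2^k\,\mathbb E|A_0^k|\le\frac\epsilon4\cdot2\,\mathrm{OPT}.$$
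Since $\tau\le4sLT$, this proves (1) with $K=\lceil4PsL\rceil$.

We now choose $D$. For $D\ge\log_2(1/\epsilon)$, we have $1/\gamma=O(\Delta D)$, $s=O(\Delta D^2)$ and $P=O(\Delta D^3)$. So the left side of (10) is at most $C_1\Delta^4D^82^{-D}$ for an absolute constant $C_1$. Take the least integer $D\ge\log_2(1/\epsilon)$ for which this bound is at most $\epsilon/2$. Then $D=O(\ln(\Delta/\epsilon))$, and minimality gives $2^D=O(\Delta^4D^8/\epsilon)$. As $L=\mathrm e^2(2^{D+1})^{2\Delta}$, the stated bound on $K$ follows. Note that $K$ depends only on $\Delta$ and $\epsilon$.

For the second assertion, return to the original market, before capacities were split. Let $\mathcal P\subseteq\mathbb R^{\mathcal S}$ be the set of expected selection counts of online policies with $KT$ rounds. It is a polytope, since every policy is a mixture of finitely many deterministic ones.

Suppose $(1-\epsilon)y$ lies outside the closed convex set $\mathcal P-\mathbb R_{\ge0}^{\mathcal S}$. A separating hyperplane gives $\mathbf w\ge0$ with
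$$\mathrm{ON}_{\mathbf w}(KT)=\max_{x\in\mathcal P}\langle\mathbf w,x\rangle<(1-\epsilon)\langle\mathbf w,y\rangle\le(1-\epsilon)\,\mathrm{OPT}_{\mathbf w}(T).$$
This contradicts (1). □

*Proof of Corollary 1.* Let $d=\lceil\log_2K\rceil=O(\Delta\ln(\Delta/\epsilon))$. Put $o_a=\mathrm{OPT}_{\mathbf w}(2^a)$ for $a\ge0$ and $o_a=0$ for $a<0$. By (1),
$$o_a-\mathrm{ON}_{\mathbf w}(2^a)\le(o_a-o_{a-d})+\epsilon\,\mathrm{OPT}_{\mathbf w}(\infty).$$
The differences $o_a-o_{a-d}$ are nonnegative and sum to at most $d\cdot\mathrm{OPT}_{\mathbf w}(\infty)$. At most $d/\epsilon$ of them exceed $\epsilon\,\mathrm{OPT}_{\mathbf w}(\infty)$. □

## 5 Proof of Theorem 3

We use a market in which the clairvoyant easily finds a perfect matching, while an online policy must wait for one particular type to complete it.

**Example 2.** Let $h=\lfloor1/(2\epsilon)\rfloor$, so that $h\ge2$ and $h\ge1/(3\epsilon)$. Take $I=[\Delta]\times[h]$ with unit capacities, and $J=[h]^\Delta$ with the uniform distribution. Type $j$ has a single assignment, which uses the agents $\{(a,j_a):a\in[\Delta]\}$. A *perfect matching* is a set of $h$ types whose assignments are pairwise disjoint. ∎

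We need the theorem of Frankston, Kahn, Narayanan and Park [6, Theorem 1.1] in its standard form for spread distributions:

> There is an absolute constant $C_0\ge1$ with the following property. Let $\mathcal M$ be a random $h$-element subset of a finite set $J$, with $h\ge2$, such that $\Pr[F\subseteq\mathcal M]\le\kappa^{-|F|}$ for all $F\subseteq J$. If $q=C_0(\ln h)/\kappa\le1$, then a $q$-random subset of $J$ contains a set in the support of $\mathcal M$ with probability at least $1/2$.

Set $\kappa=(h/\mathrm e)^{\Delta-1}\ge(9\epsilon)^{-(\Delta-1)}$ and $q=C_0(\ln h)/\kappa$.

**Lemma 4.** *If $q\le1/2$, then $\mathrm{OPT}_{\mathbf 1}(T)\ge h-1/4$ in Example 2 for some $T=O(h^\Delta\ln^2h/\kappa)$.*

*Proof.* A uniformly random perfect matching contains a given set of $f\le h$ types with probability at most
$$\Big(\frac{(h-f)!}{h!}\Big)^{\Delta-1}\le\kappa^{-f},$$
because $h!/(h-f)!\ge(h!)^{f/h}\ge(h/\mathrm e)^f$. So a $q$-random set of types contains a perfect matching with probability at least $1/2$.

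A Poisson number of arrivals with mean $2qh^\Delta$ includes each type independently with probability $1-\mathrm e^{-2q}\ge q$. By Markov's inequality, this number exceeds $8qh^\Delta$ with probability at most $1/4$. Hence $\lceil8qh^\Delta\rceil$ arrivals contain a perfect matching with probability at least $1/4$.

Let the $T$ rounds consist of $\lceil4\ln(4h)\rceil$ such batches. They contain a perfect matching with probability at least $1-1/(4h)$, so $\mathrm{OPT}_{\mathbf 1}(T)\ge h-1/4$. Since $qh^\Delta\ge1$, the horizon has the stated order. □

*Proof of Theorem 3.* If $q>1/2$, then $\kappa<2C_0\ln(1/\epsilon)$, and the claimed bound is below one for small enough $c$. Otherwise, take $T$ from Lemma 4.

After an online policy has made $h-1$ assignments, exactly one type fits the remaining offline agents. That type arrives with probability $h^{-\Delta}$ in each round. Thus
$$\mathrm{ON}_{\mathbf 1}(KT)\le h-1+KT\,h^{-\Delta}.$$
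On the other hand, $\epsilon h\le1/2$ gives $(1-\epsilon)\mathrm{OPT}_{\mathbf 1}(T)\ge h-3/4$. The guarantee therefore requires $K\ge h^\Delta/(4T)=\Omega(\kappa/\ln^2h)$, which proves the theorem. □

## 6 Conclusion and Future Directions

In this paper, we show that extra arrivals can substitute for foresight in KIID markets with assignments of bounded size. The required factor depends only on $\Delta$ and $\epsilon$, and one policy serves any number of linear objectives at once.

Several questions remain open. The first is the exact exponent of $1/\epsilon$, and whether general utilities require the factor $\Delta^{O(\Delta)}$ in Theorem 1. The second is whether a bound independent of the market size holds for non-identical agents who arrive in a fixed order, as in [3]. The third is whether the guarantee can be achieved in polynomial time for structured cases, such as edge arrivals in graphs.
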